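# Optimal Adversarially Robust Classifiers Are Convex When One Class Is More Log-Concave Than the Other

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the shape of the most robust classifier, among all measurable ones and with infinite data, for a nonparametric family of binary problems. We assume that the log-likelihood ratio stays concave, with at most quadratic growth, when one class is translated by up to twice the attack radius. This covers any two Gaussians with ordered covariances, and a Gaussian against an arbitrary mixture of its translates. We prove that there is then a convex optimal decision region, in every dimension and for every attack norm, radius and class prior. For two Gaussians, ordered covariances are also necessary.

When the classes are in addition log-concave, we derive a Brunn–Minkowski inequality for the optimal robust error and a dimension-free consistency bound for adversarial training with the logistic loss. The proof is constructive: it obtains the optimum as a limit of iterated data-randomized training.

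## 1. Introduction

Without an adversary, the best classifier thresholds the likelihood ratio, and its shape can be read off from the class densities. With an adversary there is no such formula. The decision at one point affects the loss at all nearby points, so the best classifier solves a nonlocal isoperimetric problem.

The paper *Towards Understanding the Trade-off Between Accuracy and Adversarial Robustness*, cited below as [TU], shows that accuracy and robustness conflict even with infinite data. Its example is two spherical Gaussians with different variances, and its classifiers are linear. It asks about other classifiers and distributions. It also conjectures that defenses other than exact adversarial training can approach the same performance as data grow.

Unequal variances are also where existing exact methods stop. For equal covariances, the optimal attack translates each class by a fixed vector, and a hyperplane is optimal. For unequal covariances, the attack depends on the input and changes the shape of the distributions. We show that one property survives: **if the log-likelihood ratio is concave against every constant attack, then it is concave against the optimal adaptive attack.** Under this hypothesis, made precise in Definition 2, we find the following.

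- The robust error is minimized by a convex region, essentially unique whenever it beats the constant classifiers. For two Gaussians, an optimal classifier with a convex decision region exists if and only if the covariances are comparable.

- If only the broader class is attacked, every weighted combination of standard and robust error has a convex minimizer. If the hypothesis holds for all translations, a single random convex classifier does at least as well as any given classifier under all convex attacks on that class simultaneously.

- If the hypothesis holds for all translations and the broader class is log-concave, its optimal robust error, at fixed robust accuracy on the other class, is log-concave in the attack set.

- If the narrower class is log-concave and the optimum beats the constant classifiers, excess adversarial logistic risk $\mathcal E$ implies excess robust error $O(\mathcal E^{1/3})$. The constant depends only on that advantage.

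- For data with finite second moments, $\tilde O(d/\delta)$ rounds of ordinary training on data randomized by adaptive log-concave noise give $\mathcal E\le\delta$.

## 2. Related Work

Bhagoji et al. (2019) find the optimal robust classifier for two Gaussians with a common covariance. Dobriban et al. (2020) treat imbalanced classes and three collinear means, again with a common covariance. Pydi & Jog (2020) solve the case of unequal variances on the line, and Frank (2024a) gives a general method in one dimension. These approaches rely on a constant optimal attack or on the ordering of the real line.

For general distributions, Bungert et al. (2023) prove existence and local regularity of optimal classifiers. Morris et al. (2026) bound their Hausdorff distance to the Bayes classifier by $O(\sqrt\varepsilon)$ or $O(\varepsilon)$. Neither result gives the global shape at a fixed radius.

The existence of a least favorable pair of distributions, whose likelihood ratio yields the optimal tests, goes back to Huber & Strassen (1973). Frank & Niles-Weed (2024) develop such a duality for adversarial surrogate risks. Our contribution is the log-concavity of this ratio.

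Convex surrogate losses can be inconsistent under attack (Meunier et al., 2022). Frank (2024b; 2025) ties consistency to uniqueness of the optimum, and gives bounds in terms of the optimally attacked distribution. That distribution is usually unknown. Concavity lets us control it in every dimension.

Without attacks, Birnbaum (1955) showed that tests with convex acceptance regions form a complete class in exponential families. Theorem 3 is an adversarial counterpart. Pfrommer et al. (2023) use convex classifiers against one-sided attacks because they are easy to certify. We give conditions under which convexity costs nothing.

Convexity theorems for the ordinary, local perimeter are known (Alter et al., 2005). Our problem is nonlocal, and our method is closer to the proof of Caffarelli's contraction theorem by Fathi et al. (2020). From them we take the idea of alternating the inequalities of Prékopa and Hölder along an entropic iteration. Exponentially tilted perturbations have been used for robust training by Meunier et al. (2021), and Robey et al. (2021) also sample perturbations in place of maximizing.

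## 3. The Shape of the Optimal Robust Classifier

### 3.1. Ordered Classes Lead to Convex Optimal Classifiers

Let $p$ and $q$ be the densities of classes $+1$ and $-1$ on $\mathbb R^d$, multiplied by their priors. Throughout, densities are positive, continuous and integrable, and $p(K)$ means $\int_Kp$. A classifier is identified with the Borel set $A$ on which it predicts $+1$. Fix any norm and let $B=\{z:\|z\|<\varepsilon\}$.

**Definition 1 (Errors).** Put $K(A)=\{x:x+B\subseteq A\}$. The standard error, the robust error and the one-sided robust error are
$$\beta(A)=p(A^c)+q(A),\qquad \tilde\beta(A)=p(K(A)^c)+q(A+B),\qquad \tilde\beta^-(A)=p(A^c)+q(A+B).$$
Let $\tilde\beta^\star=\inf_A\tilde\beta(A)$. Let $a=p(\mathbb R^d)-\tilde\beta^\star$ be the advantage of the optimum over always predicting $-1$.

An *attack set* is either a single point or a nonempty bounded open convex set. For an attack set $C$, write
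$$f^C(y)=\sup_{z\in C}f(y-z).$$
Then $\{f^C>t\}=\{f>t\}+C$, and $f^C$ is concave whenever $f$ is.

**Definition 2 (Broader Class).** The density $q$ is *broader than $p$ on $C$* if there is a constant $M$ such that, for every $z\in C$, the function
$$L_z(x)=\log p(x)-\log q(x+z)$$
is concave and satisfies $|L_z(x)|\le M(1+\|x\|^2)$.

The main example is as follows. Let class $+1$ be $\mathcal N(\mu,\Sigma)$. Let class $-1$ be the law of $S+G$, where $G\sim\mathcal N(0,\Sigma)$ and $S$ is an *arbitrary* independent random vector. Then $q(x+z)/p(x)$ is a mixture of exponentials of affine functions of $x$, so it is log-convex. The growth bound holds because $q$ is bounded above by a constant and below by a multiple of a Gaussian density. Hence $q$ is broader than $p$ on every attack set.

This includes every mixture of Gaussians with covariances $\succeq\Sigma$, and in particular the model of [TU]. One may also multiply $p$ by $e^{-V}$ for any convex $V$ of at most quadratic growth.

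**Theorem 1.** *Suppose $q$ is broader than $p$ on $2B$. There is a concave $f:\mathbb R^d\to\mathbb R$ such that, with $F=f^B$, the following hold.*

*(a) The convex set $A^\star=\{F>0\}$ minimizes $\tilde\beta$ over all classifiers. For every real $t$, the set $\{F>t\}$ is optimal when errors on class $-1$ are weighted by $e^t$.*

*(b) If $a>0$, every minimizer of $\tilde\beta$ is robustly correct on the same labeled examples as $A^\star$, up to a null set.*

*(c) For every $\lambda\ge0$, the objective $\beta+\lambda\tilde\beta^-$ has a convex minimizer over all classifiers.*

The proof is in Appendices A.1 and A.2. For Gaussians, the hypothesis cannot be weakened.

**Corollary 2.** *Let the classes be nondegenerate Gaussians with covariances $\Sigma_+,\Sigma_-$. Fix any means, positive priors, norm and radius. Some minimizer of $\tilde\beta$ has a convex decision region for one of the labels if and only if $\Sigma_+\preceq\Sigma_-$ or $\Sigma_-\preceq\Sigma_+$.*

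### 3.2. One Convexification Serves All Attacks

The region in Theorem 1 depends on the broader class and on the attack. The next result improves a given classifier without knowing the broader class or how it will be attacked. A random classifier is drawn first and then shown to the adversary. Here we also allow $B=\{0\}$, in which case $K(A)=A$.

**Theorem 3.** *Fix $p$, and let $\mathcal Q$ be the set of densities that are broader than $p$ on every attack set. For every classifier $A$ there is a random convex classifier $\mathbf A$ such that*
$$\mathbb E\,p(K(\mathbf A))\ge p(K(A))\qquad\text{and}\qquad \mathbb E\,q(\mathbf A+C)\le q(A+C)$$
*simultaneously for all $q\in\mathcal Q$ and all attack sets $C$.*

The proof is in Appendix A.3. Taking $B=\{0\}$ shows that random convex classifiers attain the whole accuracy-robustness frontier for one-sided attacks, even when several norms and radii are considered at once.

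Randomization is needed in this simultaneous statement. Let $p=\mathcal N(0,1)$, $B=\{0\}$ and $A=\{|x|>R\}$. The constraints with $q=p$ and $C=\{z\}$, for $z$ near $0$, force a deterministic replacement to have the same measure and barycenter as $A$. It is therefore a centered interval, which violates the constraint for $C=(-1,1)$ when $R$ is large.

### 3.3. How the Optimal Error Depends on the Attack

In this subsection, normalize $p$ and $q$ to be probability densities. For $0<\alpha<1$, define
$$e_\alpha(C)=\inf\{\mathbb E\,q(\mathbf K+C):\ \mathbb E\,p(\mathbf K)\ge\alpha\},$$
where $\mathbf K$ ranges over random Borel sets with finitely many values. Thus $e_\alpha(2B)$ is the least robust error on class $-1$ among random classifiers with robust accuracy at least $\alpha$ on class $+1$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Suppose $q$ is log-concave and broader than $p$ on every attack set. For attack sets $C_0,C_1$ and $0<s<1$, put $C_s=(1-s)C_0+sC_1$. Then*
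$$e_\alpha(C_s)\ge e_\alpha(C_0)^{1-s}\,e_\alpha(C_1)^s .$$
*If $q$ is Gaussian, then moreover*
$$\Phi^{-1}(e_\alpha(C_s))\ge(1-s)\,\Phi^{-1}(e_\alpha(C_0))+s\,\Phi^{-1}(e_\alpha(C_1)).$$

The proof is in Appendix A.4. These are lower bounds on the error of *every* classifier. For Gaussians with $\Sigma_+\preceq\Sigma_-$, they say that the optimal error is a concave function of the attack radius on the probit scale, in any norm. Its values at two radii therefore bound it from below at all intermediate radii, with no dependence on dimension.

## 4. Reaching the Optimum by Training

### 4.1. Two Training Strategies

**Adversarial Training.** In [TU], adversarial training uses the zero-one loss. In practice, one trains a score $G$ with a convex loss. Let $\ell(u)=\log(1+e^{-u})$, and put
$$R(G)=\mathbb E\sup_{\|x'-X\|<\varepsilon}\ell(YG(x')),\qquad \mathcal E(G)=R(G)-\inf R .$$

**Theorem 5.** *Suppose $q$ is broader than $p$ on $2B$. Then the concave score $F$ of Theorem 1 minimizes $R$ over all Borel scores. If also $p$ is log-concave and $a>0$, then every Borel score $G$ satisfies*
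$$\tilde\beta(\{G>0\})-\tilde\beta^\star\le22\,\big(\mathcal E(G)/a^2\big)^{1/3}.$$

The proof is in Appendix B. The exponent is optimal. Take two Gaussians with a common covariance and a small radius, so that $F$ is affine and nonconstant. Replace $F$ on the slab $\{|F|\le\tau\}$ by arbitrarily small values of rapidly alternating sign. This raises $\tilde\beta$ by order $\tau$ and $R$ by only $O(\tau^3)$.

The proof also shows that nothing is lost by minimizing
$$\Lambda(g)=\int\ell(g)\,p+\int\ell(-g^{2B})\,q\tag{1}$$
over concave $g$ and deploying $g^B$. The only inner maximization in (1) is that of a concave function over a ball, which is a convex program.

**Iterated Data-Randomized Training.** Fix $b\ge1$ and start from $f_0=0$. Round $n$ has three steps.

1. Replace each example $x$ of class $-1$ by $x+z$, where $z$ is drawn from $2B$ with density proportional to $e^{bf_n(x+z)}$.
2. Train with the ordinary logistic loss on the resulting data. With infinite data, this returns their log-odds $g_n$.
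3. Set $f_{n+1}=(bf_n+g_n)/(1+b)$.

The first round uses uniform noise. Later rounds tilt it toward the current model's errors, so, unlike the noise in [TU], it is adaptive.

**Theorem 6.** *Suppose $q$ is broader than $p$ on $2B$, with constant $M$, and $m_2=(\mathbb E\|X\|^2)^{1/2}<\infty$. Then every $f_n$ is concave, so every noise distribution used is log-concave, and*
$$\mathcal E(f_n^B)\le\frac db+Me^{-n/(1+b)}\Big(1+\big(m_2+9\varepsilon(n+b)\big)^2\Big).$$

The proof is in Appendix B. With $b=2d/\delta$, excess risk $\delta\le1$ is reached in $d/\delta$ rounds up to logarithmic factors. Under the additional assumptions of Theorem 5, the robust error then approaches $\tilde\beta^\star$ as $\delta\to0$. This establishes a form of the conjecture of [TU] against all classifiers. The bound counts rounds of population training and does not measure the cost of a round.

### 4.2. Case Study: Two Spherical Gaussians

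Consider the model of [TU]: balanced classes $\mathcal N(\mu_1,\sigma_1^2I)$ and $\mathcal N(\mu_2,\sigma_2^2I)$, labeled $+1$ and $-1$, with $\sigma_1<\sigma_2$. The Bayes region is a Euclidean ball. Let $\varrho=\sup_{z\in B}\|z\|_2$, which equals $\sqrt d\,\varepsilon$ for an $\ell_\infty$-attack.

**Proposition 7.** *In this model, the convex set $A^\star$ lies in the Bayes ball with its radius increased by $\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}\varrho$. No halfspace minimizes $\tilde\beta$.*

Thus an upper bound of order $\sqrt d\,\varepsilon$, proved in [TU] for hyperplanes, also holds for the outward movement of the unrestricted optimum.

## 5. Conclusion

Concavity of the log-likelihood ratio under translations passes to the optimally attacked problem. This gives the shape of the optimal robust classifier in cases where no formula for it is known. For log-concave classes, it also gives dimension-free information about the optimal error and about training.

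Two cases are not covered. We do not treat $\beta+\lambda\tilde\beta$ for $0<\lambda<\infty$ when both classes are attacked, since the narrower class then enters at two different radii. For Gaussians with incomparable covariances, we show that convexity fails but do not say what replaces it.

## References

[TU] Towards understanding the trade-off between accuracy and adversarial robustness.

Alter, F., Caselles, V., and Chambolle, A. A characterization of convex calibrable sets in $\mathbb R^N$. *Math. Ann.*, 2005.

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272, 2019.

Birnbaum, A. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, 1955.

Bungert, L., García Trillos, N., and Murray, R. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.

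Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

Ehrhard, A. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

Fathi, M., Gozlan, N., and Prod'homme, M. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*, 2020.

Frank, N. S. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956, 2024a.

Frank, N. S. Adversarial consistency and the uniqueness of the adversarial Bayes classifier. Preprint, 2024b.

Frank, N. S. Adversarial surrogate risk bounds for binary classification. Preprint, 2025.

Frank, N. S. and Niles-Weed, J. Existence and minimax theorems for adversarial surrogate risks in binary classification. *JMLR*, 2024.

Huber, P. J. and Strassen, V. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.

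Kalai, A. T. and Vempala, S. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.

Meunier, L., Scetbon, M., Pinot, R., Atif, J., and Chevaleyre, Y. Mixed Nash equilibria in the adversarial examples game. *ICML*, 2021.

Meunier, L., Ettedgui, R., Pinot, R., Chevaleyre, Y., and Atif, J. Towards consistency in adversarial classification. *NeurIPS*, 2022.

Morris, R., Murray, R., and Stinson, K. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

Pfrommer, S., Anderson, B. G., Piet, J., and Sojoudi, S. Asymmetric certified robustness via feature-convex neural networks. *NeurIPS*, 2023.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

Robey, A., Chamon, L. F. O., Pappas, G. J., Hassani, H., and Ribeiro, A. Adversarial robustness with semi-infinite constrained learning. arXiv:2110.15767, 2021.

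Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

## A. Proofs for the Shape of the Optimal Robust Classifier

We use three classical facts.

- **Hölder.** Sums and mixtures of log-convex functions are log-convex.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave. A log-concave density $q$ satisfies $q((1-s)U+sV)\ge q(U)^{1-s}q(V)^s$ for convex $U,V$.
- **Ehrhard (1983).** A Gaussian measure $\gamma$ satisfies $\Phi^{-1}\gamma((1-s)U+sV)\ge(1-s)\Phi^{-1}\gamma(U)+s\Phi^{-1}\gamma(V)$ for convex $U,V$ of positive measure.

Also, boundaries of convex sets are Lebesgue null. In particular, if $f$ is concave and $t<\sup f$, then $\{f=t\}$ is null, because it lies in the boundary of $\{f\ge t\}$.

### A.1. The Least Favorable Likelihood Ratio Is Log-Concave

All our results rest on the following theorem.

**Theorem 8.** *For $j=1,\dots,m$, let $q_j$ be broader than $p$ on an attack set $C_j$. Put $\Psi(K)=\sum_jq_j(K+C_j)$. There is a concave $f:\mathbb R^d\to\mathbb R$ such that the density $q^*=pe^{-f}$ satisfies*
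$$q^*(K)\le\Psi(K)\quad\text{for all Borel }K\subseteq\mathbb R^d,\tag{2}$$
$$q^*(f\in I)=\sum_jq_j(f^{C_j}\in I)\quad\text{for all Borel }I\subseteq\mathbb R.\tag{3}$$

We need a standard estimate from simulated annealing (cf. Kalai & Vempala, 2006).

**Lemma 9.** *Let $g:\mathbb R^d\to\mathbb R$ be concave, and let $\zeta$ have density proportional to $e^{bg}$ on a bounded open convex set $C$, where $b>0$. Then $\sup_Cg-\mathbb Eg(\zeta)\le d/b$.*

*Proof.* Translate and subtract a constant so that the maximum over $\bar C$ is $g(0)=0$. Let $N(b)=\int_Ce^{bg}$. For $0<s<1$, we have $sC\subseteq C$ and $g(sw)\ge sg(w)$, so $N(b)\ge s^dN(sb)$. Thus $b^dN(b)$ is nondecreasing. Its logarithmic derivative is $d/b+\mathbb Eg(\zeta)$. ∎

*Proof of Theorem 8.* Let $\nu_j$ be the uniform probability measure on $C_j$, which is a point mass if $C_j$ is a point. Fix $b\ge1$ and put $\kappa=b/(1+b)$. For continuous $g$, define
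$$Z_j^g(y)=\int e^{bg(y-z)}\,\nu_j(dz),\qquad 
Tg(x)=-\frac1{1+b}\log\sum_j\int\frac{q_j(x+z)}{p(x)\,Z_j^g(x+z)}\,\nu_j(dz).$$
Both are finite, since the sets $C_j$ are bounded.

**Step 1: $T$ preserves concavity.** Let $g$ be concave. If $C_j$ is open, the function $(y,z)\mapsto e^{bg(y-z)}\mathbf 1_{C_j}(z)$ is log-concave, so $Z_j^g$ is log-concave by Prékopa's theorem. If $C_j$ is a point, the same conclusion is immediate.

For each $z\in C_j$, both $1/Z_j^g(x+z)$ and $q_j(x+z)/p(x)$ are therefore log-convex in $x$. So is their product. By Hölder's inequality, so is the sum of integrals in the definition of $Tg$. Hence $Tg$ is concave.

**Step 2: $T$ has a concave fixed point.** Let $D$ be the largest diameter of the $C_j$. Suppose $|g-h|\le c$ at all points within distance $D$ of $x$. Then $Z_j^g(x+z)/Z_j^h(x+z)\in[e^{-bc},e^{bc}]$ for $z\in C_j$. It follows that
$$|Tg(x)-Th(x)|\le\kappa\sup_{\|y-x\|\le D}|g(y)-h(y)|.\tag{4}$$

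Let $f_n=T^n0$. Definition 2 gives $|f_1(x)|\le(1-\kappa)M'(1+\|x\|^2)$, where $M'=M+\log m$ and $M$ is a common growth constant. Iterating (4),
$$|f_{n+1}(x)-f_n(x)|\le(1-\kappa)\kappa^nM'\big(1+(\|x\|+nD)^2\big).\tag{5}$$
So $f_n$ converges locally uniformly to a finite concave function $\phi_b$. By (4), $T\phi_b=\phi_b$.

**Step 3: the fixed point is the log-likelihood ratio of an attack.** Given $g$, consider the finite measure on triples $(j,y,z)$ defined by
$$q_j(y)\,dy\ \frac{e^{bg(y-z)}}{Z_j^g(y)}\,\nu_j(dz).\tag{6}$$
Its marginal in $(j,y)$ is $q_j(y)\,dy$, so its total mass is $W=\sum_jq_j(\mathbb R^d)$. The point $x=y-z$ has density
$$e^{bg(x)}\sum_j\int\frac{q_j(x+z)}{Z_j^g(x+z)}\,\nu_j(dz)=p(x)\,e^{bg(x)-(1+b)Tg(x)}.\tag{7}$$
For $g=\phi_b$, this density is $r_b:=pe^{-\phi_b}$. We record three consequences.

First, $x\in K$ implies $y\in K+C_j$. Hence $r_b(K)\le\Psi(K)$.

Second, $y-x$ is bounded independently of $b$. Hence the measures $r_b$ are tight.

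Third, apply Lemma 9 to $z\mapsto\phi_b(y-z)$ for each $(j,y)$. For every 1-Lipschitz $\chi$ that is bounded, or more generally for which $\chi(\phi_b)r_b$ is integrable, we obtain
$$\Big|\sum_j\int\chi(\phi_b^{C_j})\,q_j-\int\chi(\phi_b)\,r_b\Big|\le\frac{Wd}b.\tag{8}$$

**Step 4: the limit $b\to\infty$.** The convex functions $\psi_b=-\phi_b$ satisfy $\int pe^{\psi_b}=W$. By Jensen's inequality, $e^{\psi_b(x)}$ is at most the average of $e^{\psi_b}$ over the unit ball around $x$. Since $p$ is locally bounded below, the $\psi_b$ are locally bounded above, uniformly in $b$.

By tightness, some fixed ball has $r_b$-mass at least $W/2$ for every $b$. It therefore contains a point $x_b$ with $e^{\psi_b(x_b)}\ge W/(2p(\mathbb R^d))$. Convexity gives
$$\psi_b(x)\ge2\psi_b(x_b)-\psi_b(2x_b-x),$$
so the $\psi_b$ are also locally bounded below, uniformly in $b$.

A locally uniformly bounded family of convex functions is locally equi-Lipschitz. Along some sequence $b\to\infty$, the functions $\phi_b$ thus converge locally uniformly to a finite concave $f$. Then $\phi_b^{C_j}\to f^{C_j}$ pointwise. By tightness, $r_b\to q^*=pe^{-f}$ in $L^1$.

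The bound $r_b(K)\le\Psi(K)$ now gives (2). Passing to the limit in (8) shows that the two measures in (3) agree on bounded Lipschitz functions, so they are equal. ∎

Define $J_t(K)=p(K^c)+e^t\Psi(K)$ and $K_t=\{f>t\}$. By (3), $\Psi(K_t)=q^*(K_t)$. Since $p>e^tq^*$ exactly on $K_t$, every Borel $K$ satisfies
$$J_t(K)-J_t(K_t)=\int_{K\triangle K_t}|p-e^tq^*|+e^t\big(\Psi(K)-q^*(K)\big).\tag{9}$$
Both terms are nonnegative, the second by (2). **Hence the convex set $K_t$ minimizes $J_t$ for every $t$.**

### A.2. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Apply Theorem 8 to the single pair $(q,2B)$.

(a) For any classifier $A$, the set $K(A)$ is closed and $K(A)+2B\subseteq A+B$. Therefore
$$p(K(A)^c)+e^tq(A+B)\ge J_t(K(A))\ge J_t(K_t).$$
For $A=K_t+B=\{F>t\}$, we have $K(A)\supseteq K_t$ and $A+B=K_t+2B$, so equality holds.

(b) If $a>0$, then $K_0$ is nonempty, so $\{f=0\}$ is null. For an optimal $A$, identity (9) shows that $K(A)\triangle K_0$ is null. This is the claim for class $+1$.

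As $K(A)$ is closed and $K_0$ is open, it follows that $K(A)\supseteq K_0$. Hence $A+B\supseteq K_0+2B$. By optimality these two sets have the same $q$-measure, which is the claim for class $-1$.

(c) We have
$$\frac{\beta(A)+\lambda\tilde\beta^-(A)}{1+\lambda}=p(A^c)+\frac{q(A)}{1+\lambda}+\frac{\lambda\,q(A+B)}{1+\lambda}.$$
This is $J_0(A)$ for the pairs $(q/(1+\lambda),\{0\})$ and $(\lambda q/(1+\lambda),B)$, the second being omitted if $\lambda=0$. Apply Theorem 8 and (9). ∎

*Proof of Corollary 2.* If the covariances are comparable, apply Theorem 1, exchanging the labels if necessary.

Otherwise $H=\Sigma_+^{-1}-\Sigma_-^{-1}$ has eigenvalues of both signs. Choose a basis $v_1,\dots,v_d$ of $\mathbb R^d$ inside the open cone $\{v:v^\top Hv<0\}$. Let $A$ be optimal, so that $K=K(A)$ minimizes $p(K^c)+q(K+2B)$. Let $U$ be the unit ball around one of the points $\pm sv_i$. Comparing $K$ with $K\cup U$ gives
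$$p(U\setminus K)\le q(U+2B).$$
As $s\to\infty$,
$$\log\frac{q(U+2B)}{p(U)}=\frac{s^2}2v_i^\top Hv_i+O(s)\to-\infty.$$
So $K$, and hence $A$, meets each of these $2d$ balls for all large $s$. The convex hull of $A$ is therefore $\mathbb R^d$. Exchanging the labels shows the same for $A^c$. Both sets are nonempty proper subsets of $\mathbb R^d$, so neither is convex. ∎

### A.3. Proof of Theorem 3

Let $\mathcal K$ be the space of closed convex subsets of $\mathbb R^d$, including the empty set. It is compact and metrizable under Painlevé–Kuratowski convergence (Rockafellar & Wets, 1998, Chapter 4).

If $K_n\to K$ in $\mathcal K$, then $K_n+\bar C\to K+\bar C$. By convexity, the indicators converge away from the boundary of the limit, hence almost everywhere. The sets $K+C$ and $K+\bar C$ differ by a null set. Thus $K\mapsto p(K)$ and $K\mapsto q(K+C)$ are continuous on $\mathcal K$.

Put $E=K(A)$. We claim that some random $\mathbf K\in\mathcal K$ satisfies
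$$\mathbb E\,p(\mathbf K^c)\le p(E^c),\qquad \mathbb E\,q(\mathbf K+C)\le q(E+C)\quad\text{for all }q\in\mathcal Q\text{ and all }C.\tag{10}$$
The probability measures on $\mathcal K$ form a weakly compact set, and each constraint is closed. It therefore suffices to treat finitely many pairs $(q_j,C_j)$.

Suppose such a finite system has no solution. The vectors of left-hand sides form a compact convex set, disjoint from the closed orthant lying below the vector of right-hand sides. Strict separation gives weights $\theta_0,\dots,\theta_m\ge0$ such that
$$\min_{K\in\mathcal K}\Big[\theta_0p(K^c)+\sum_j\theta_jq_j(K+C_j)\Big]>\theta_0p(E^c)+\sum_j\theta_jq_j(E+C_j).$$
All terms are bounded, so we may perturb the weights to make them positive. Now apply Theorem 8 to the pairs $(\theta_jq_j/\theta_0,C_j)$. The closure of $K_0$ minimizes the bracket over all Borel sets, a contradiction. This proves (10).

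Take $\mathbf A=\mathbf K+B$, for which $K(\mathbf A)=\mathbf K$. Applying (10) to the attack set $B+C$ gives
$$\mathbb E\,q(\mathbf A+C)\le q(E+B+C)\le q(A+C).\qquad∎$$

### A.4. Proof of Theorem 4

Apply Theorem 8 to $(q,C_s)$. Choose $t$ with $p(f>t)\le\alpha\le p(f\ge t)$. Put
$$K=\{f\ge t\},\qquad c=\alpha/p(K)\in(0,1],\qquad V=\int(p-e^tq^*)_+ .$$
By (2), every Borel $E$ satisfies $p(E)-e^tq(E+C_s)\le V$. Consequently $e_\alpha(C_s)\ge e^{-t}(\alpha-V)$.

Since $K+C_s\subseteq\{f^{C_s}\ge t\}$, relations (2) and (3) give $q(K+C_s)=q^*(K)$. Thus $p(K)-e^tq(K+C_s)=V$. If $t<\sup f$, then $\{f=t\}$ is null and $c=1$. Otherwise $V=0$. In both cases $cV=V$, and so
$$e_\alpha(C_s)\ge c\,q(K+C_s).$$

On the other hand, the random set that equals $K$ with probability $c$ and is empty otherwise is feasible for every attack set. Hence $e_\alpha(C_i)\le c\,q(K+C_i)$ for $i=0,1$.

Because $K$ is convex,
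$$K+C_s=(1-s)(K+C_0)+s(K+C_1).$$
Prékopa's inequality gives the first claim. For the second, let $I\subseteq\mathbb R$ be an interval of standard Gaussian measure $c$. Apply Ehrhard's inequality for $q\otimes\mathcal N(0,1)$ to the convex sets $(K+C_i)\times I$. ∎

## B. Proofs for the Training Strategies and the Case Study

Throughout, $C=2B$, and $f,q^*,J_t,K_t$ belong to the pair $(q,C)$.

**Proof of Theorem 5.** For a score $G$, let $u(x)$ and $v(x)$ be its infimum and supremum over $x+B$. These functions are semicontinuous. Taking midpoints shows that $\{u>t\}+C\subseteq\{v>t\}$. The formulas
$$\ell(u)=\int_u^\infty\frac{dt}{1+e^t},\qquad \ell(-v)=\int_{-\infty}^v\frac{e^t\,dt}{1+e^t}$$
give
$$R(G)=\int\big[p(u\le t)+e^tq(v>t)\big]\frac{dt}{1+e^t}.$$
As in (9), the bracket equals $J_t(K_t)+\Delta_t$, where
$$\Delta_t=\int_{\{u>t\}\triangle K_t}|p-e^tq^*|+e^t\big(q(v>t)-q^*(u>t)\big)\tag{11}$$
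is a sum of two nonnegative terms. For $G=F$, we have $u\ge f$ and $v=f^C$, so the bracket is at most $J_t(K_t)$. Therefore $F$ minimizes $R$, its risk equals $\Lambda(f)$, and
$$\mathcal E:=\mathcal E(G)=\int\frac{\Delta_t}{1+e^t}\,dt.$$

*A margin bound.* Now let $p$ be log-concave and $a>0$. The set $\{(x,t):f(x)>t\}$ is convex, so $S(t)=p(f>t)\le1$ is log-concave by Prékopa's theorem. Moreover,
$$a=\int(p-q^*)_+=\int_0^\infty e^{-t}S(t)\,dt.$$
We claim that for every $\tau>0$,
$$p(-\tau<f\le\tau)\le4\tau/a.\tag{12}$$

We may assume $\tau\le a/2$. Then $\int_\tau^\infty S\ge a/2$, and in particular $S(\tau)>0$. Let $h=\frac1{2\tau}\log\frac{S(-\tau)}{S(\tau)}$. Log-concavity gives $S(t)\le e^{-h(t-\tau)}$ for $t\ge\tau$, so $h\le2/a$. Thus
$$S(-\tau)-S(\tau)\le1-e^{-2\tau h}\le4\tau/a,$$
which is (12).

*From the surrogate to the error.* Let $0<\tau\le1/4$. Since $1+e^\tau\le3$, there is a $t\in(0,\tau)$ with $\Delta_t+\Delta_{-t}\le3\mathcal E/\tau$.

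On $\{u\le t,\ f>2\tau\}$, we have $p-e^tq^*\ge(1-e^{-\tau})p$. By (11),
$$p(u\le0)\le p(u\le t)\le p(f\le2\tau)+\frac{\Delta_t}{1-e^{-\tau}}.$$
On $\{u>-t,\ f\le-2\tau\}$, we have $e^{-t}q^*-p\ge e^{-t}(1-e^{-\tau})q^*$. Using both terms of (11),
$$q(v>0)\le q(v>-t)\le q^*(f>-2\tau)+\frac{e^t\Delta_{-t}}{1-e^{-\tau}}.$$

The sum of the two left-hand sides is at least $\tilde\beta(\{G>0\})$, while $\tilde\beta^\star=p(f\le0)+q^*(f>0)$. Also $q^*\le2p$ on $\{f>-2\tau\}$, and $e^\tau/(1-e^{-\tau})\le2/\tau$. Combining these facts with (12),
$$\tilde\beta(\{G>0\})-\tilde\beta^\star\le2\,p(-2\tau<f\le2\tau)+\frac{6\mathcal E}{\tau^2}\le\frac{16\tau}a+\frac{6\mathcal E}{\tau^2}.$$

Take $\tau=(a\mathcal E)^{1/3}$. If this exceeds $1/4$, the claimed bound exceeds one and is trivial. If $\mathcal E=0$, let $\tau\to0$. ∎

**Proof of Theorem 6.** As $C$ is symmetric, the randomization in round $n$ is (6) with $g=f_n$. By (7), the log-odds of the randomized data are $g_n=(1+b)Tf_n-bf_n$. Hence $f_{n+1}=Tf_n$. These are the iterates of Appendix A.1, so they are concave and converge to $\phi_b$.

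We first bound the risk of the limit:
$$\begin{aligned}
\Lambda(\phi_b)&\le\int\ell(\phi_b)\,p+\int\ell(-\phi_b)\,r_b+\frac db\\
&\le\int\ell(f)\,p+\int\ell(-f)\,r_b+\frac db\\
&\le\Lambda(f)+\frac db.
\end{aligned}$$
The first line is (8), with $W\le1$. The second holds because $\phi_b=\log(p/r_b)$ minimizes the integrand pointwise; comparison with the zero score also shows that these integrals are finite. The third uses $f(x)\le f^C(y)$ under the coupling (6).

Next, let $N$ be independent of $X$, with $\mathbb P(N=i)=(1-\kappa)\kappa^i$ for $i\ge0$. Then $\mathbb EN^2=b+2b^2\le3b^2$. Since $\ell$ is 1-Lipschitz, summing (5) with $D=4\varepsilon$ gives
$$|\Lambda(f_n)-\Lambda(\phi_b)|\le\mathbb E\sup_{X+C}|f_n-\phi_b|
\le M\kappa^n\,\mathbb E\Big[1+\big(\|X\|+2\varepsilon+4\varepsilon(n+N)\big)^2\Big].$$
By Minkowski's inequality and $b\ge1$, the last expectation is at most $1+(m_2+9\varepsilon(n+b))^2$. The theorem follows from $\kappa^n\le e^{-n/(1+b)}$, $R(f_n^B)\le\Lambda(f_n)$ and $\Lambda(f)=\inf R$. ∎

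**Proof of Proposition 7.** Put $\Gamma=\sigma_2^2-\sigma_1^2$. Completing the square shows that $\{L_z\ge0\}$ is the Euclidean ball with center and radius
$$c_z=\frac{\sigma_2^2\mu_1-\sigma_1^2(\mu_2-z)}\Gamma,\qquad
R_z=\frac{\sigma_1\sigma_2}\Gamma\sqrt{\|\mu_2-\mu_1-z\|_2^2+2d\,\Gamma\log\frac{\sigma_2}{\sigma_1}}.$$
The Bayes ball is the case $z=0$. For $z\in\bar C$, all these balls lie in the closed ball $U$ with center $c_0$ and radius $R_0+2\varrho\sigma_1/(\sigma_2-\sigma_1)$.

Let $K$ be an open minimizer of $J_0$, and let $H\supseteq U$ be a closed halfspace with outer normal $w$. Choose $z\in\bar C$ maximizing $\langle w,z\rangle$. Since $K$ is open, $(K\setminus H)+z$ is contained in $K+C$. By the choice of $z$, it is disjoint from $(K\cap H)+C$. Therefore
$$0\ge J_0(K)-J_0(K\cap H)\ge\int_{K\setminus H}\big(q(x+z)-p(x)\big)\,dx.$$
The integrand is positive outside $U$, so the open set $K\setminus H$ is empty. As $H$ was arbitrary, $K\subseteq U$.

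Taking $K=K_0$ and adding $B$ gives the stated containment, because
$$\varrho+\frac{2\varrho\sigma_1}{\sigma_2-\sigma_1}=\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}\,\varrho.$$
Finally, if a halfspace $A$ were optimal, the interior of $K(A)$ would be an unbounded open minimizer of $J_0$, which we have just excluded. ∎
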